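# Wasserstein Contraction Bounds for a Class of Degenerate Reflected Diffusions, with Applications to Adaptive Control without Parameter Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski proved exponential Wasserstein contraction for stochastic differential equations reflected in a closed convex set. Their theorem needs an invertible noise matrix, so in adaptive control noise must be added to every parameter estimate. We weaken this requirement for systems that consist of a state with nondegenerate noise and a parameter that integrates a function of the state and is reflected in a convex body. Under Lyapunov, growth and excitation conditions, we obtain an explicit contraction rate for arbitrary parameter noise, including none, when the body is a product of polytopes and strongly convex sets. The contraction comes from the boundary, and Hörmander's condition may fail at every interior point. Two further criteria treat noiseless parameters: local smoothness of the support function, and a rank condition valid for every convex body. Our bounds carry a factor 3 during an initial time interval. In adaptive regulation with such product constraints, they give a rate that stays positive as the parameter noise level $\sigma$ tends to zero, whereas the earlier rate is $O(e^{-c/\sigma^2})$.

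## I. Introduction

A standard adaptive controller updates its parameters by a Lyapunov-based rule and projects them onto a convex set [1]. If the plant is disturbed by white noise, the closed loop is a reflected diffusion. The noise enters the plant and does not enter the update rule, so this diffusion is degenerate.

Lekang and Lamperski [2] gave an explicit Wasserstein contraction rate for reflected diffusions on convex domains, building on Eberle, Guillin and Zimmer [3]. Their theorem requires an invertible noise matrix, so it applies to the controller only after Brownian motion has been added to each parameter. Other results for reflected equations [4], [5] obtain contraction from nondegenerate noise or from a dissipative drift.

Several methods allow degenerate noise. Zimmer [6] gives explicit rates for unconstrained equations whose drift strictly contracts the unforced directions. The weak Harris theorem [7] and generalized couplings [8] are abstract criteria that take a contraction estimate as input. The closest result on constrained systems is that of Mertz, Nersesyan and Rissel [9]. They prove mixing in total variation from controllability to and from an interior point, and apply it to an elasto-plastic oscillator constrained to an interval. Other particular degenerate reflected models are treated in [10], [11].

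These results do not cover the adaptive loop. The drift of the update rule does not depend on the parameters, so it is not strictly dissipative. With two or more inputs, a linear function of the parameters is conserved in the interior of the constraint set. Interior controllability then fails, and convergence in total variation can fail too.

Our main contribution is a version of the contraction theorem of [2] in which the parameter noise may be singular. Under Lyapunov and growth bounds, it has an explicit rate in two degenerate situations:

- products of polytopes and strongly convex sets, under an excitation condition, with any parameter noise;
- sets whose support function is $C^2$ near one value of the update, with no parameter noise.

For an arbitrary convex body with no parameter noise, we prove contraction when the Jacobian of the update is onto at one interior point. In that case we do not compute the rate. For the controller of [2], with an arbitrary convex body and parameter noise $\sigma I$, we improve the rate from $O(e^{-c/\sigma^2})$ to at least $e^{-c/\sigma}$ for $\sigma\le1$. Examples show that some condition on the body is needed when the parameter noise vanishes.

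Section II fixes notation and Section III states the general theorem. Section IV applies it to adaptive regulation, Section V gives the examples, and Section VI concludes. The proof of the general theorem is in the appendix.

## II. Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|$ for the operator norm, and $\sigma_{\min}$ for the smallest singular value. A *convex body* is a compact convex set with nonempty interior. Its normal cones and support function are
$$N_{\mathcal K}(\theta)=\{v:\langle v,\theta'-\theta\rangle\le0\ \ \forall\theta'\in\mathcal K\},\qquad h_{\mathcal K}(v)=\max_{\theta\in\mathcal K}\langle v,\theta\rangle .$$
The body is *$r$-strongly convex* if
$$\langle v,\theta-\theta'\rangle\ge|v|\,|\theta-\theta'|^2/(2r)\qquad\text{for all }\theta,\theta'\in\mathcal K,\ v\in N_{\mathcal K}(\theta).$$
Intervals, balls and ellipsoids are strongly convex. The orthogonal projection onto a subspace $S$ is $\Pi_S$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\mathbb I$ denotes an indicator.

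## III. Contraction for Degenerate Reflected Stochastic Differential Equations

### A. Problem Setup

Let $\mathcal X\subset\mathbb R^n$ be closed and convex with nonempty interior, and let $\mathcal K\subset\mathbb R^m$ be a convex body of diameter $D$. We study the process $z_t=(x_t,\theta_t)\in\mathcal X\times\mathcal K$ given by
$$
\begin{aligned}
dx_t&=H(x_t,\theta_t)\,dt+G_x\,dw^x_t-d\psi^x_t,\\
d\theta_t&=R(x_t)\,dt+G_\theta\,dw^\theta_t-d\psi_t .
\end{aligned}\tag{1}
$$
Here $H$ and $R$ are locally Lipschitz and $w=(w^x,w^\theta)$ is a standard Brownian motion. The matrix $G_x$ is invertible, while $G_\theta$ is any $m\times m$ matrix. The reflection terms are continuous and of locally bounded variation, with increments in $N_{\mathcal X}(x_t)$ and $N_{\mathcal K}(\theta_t)$. We allow $m=0$, which is the equation of [2]. Set
$$\sigma_x=\sigma_{\min}(G_x),\qquad \sigma_\theta=\sigma_{\min}(G_\theta),\qquad \tau=\operatorname{tr}(G_xG_x^\top).$$

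We use the following standard facts. For a continuous input $f$, the Skorokhod problem $d\theta=df-d\psi$ in a convex domain has a unique solution, and (1) has a unique strong solution up to explosion [12], [13]. Any two solutions of Skorokhod problems in the same domain satisfy
$$\langle\theta_t-\tilde\theta_t,\ d\psi_t-d\tilde\psi_t\rangle\ge0.\tag{2}$$
In particular, their distance is nonincreasing if they have the same input. If $f$ is Lipschitz, so is $\theta$ [14], and almost everywhere
$$\dot\theta=\dot f-\dot\psi,\qquad\dot\psi\in N_{\mathcal K}(\theta),\qquad\langle\dot\psi,\dot\theta\rangle=0.\tag{3}$$
The last identity holds because $s\mapsto\langle\dot\psi_t,\theta_s\rangle$ is maximal at $s=t$. It gives $|\dot\theta|\vee|\dot\psi|\le|\dot f|$.

### B. Assumptions

We assume that solutions do not explode. We also assume that there are a continuous $V:\mathcal X\to[1,\infty)$ with compact sublevel sets, and numbers $\lambda>0$ and $M\ge1$, such that from every initial point $(x,\theta)$,
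$$\mathbb E\,V(x_t)\le e^{-\lambda t}V(x)+M\qquad(t\ge0).\tag{4}$$
In two of the four cases below we also need, for all $x,\theta,\tilde\theta$ and $t$,
$$
\begin{aligned}
\big(\mathbb E\,V(x_t)^2\big)^{1/2}&\le e^{-\lambda t}V(x)+M,\\
\big|G_x^{-1}\big(H(x,\theta)-H(x,\tilde\theta)\big)\big|&\le L\,V(x)\,|\theta-\tilde\theta|,
\end{aligned}\tag{5}
$$
where $L>0$.

Suppose $\mathcal K$ is a Cartesian product whose factors are strongly convex bodies or polytopes, with intervals counted as strongly convex. A single factor is allowed. We define *critical directions* $d_1,\dots,d_J\in\mathbb R^m$ as follows. A strongly convex factor contributes one unit vector in its coordinates, chosen freely. A polytope contributes one unit normal to each linear hyperplane, in its coordinates, that is spanned by facet normals. For a box, viewed as a product of intervals, these are the coordinate vectors.

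Our last assumption is that one of the following holds.

- **(K1)** $G_\theta$ is invertible, or $m=0$. The body $\mathcal K$ is arbitrary.
- **(K2)** $G_\theta$ is arbitrary and (5) holds. The body $\mathcal K$ is a product as above, and no function $\langle d_j,R(\cdot)\rangle$ vanishes identically on $\mathcal X$.
- **(K3)** $G_\theta=0$ and (5) holds. For some $x_*\in\mathcal X$, the function $h_{\mathcal K}$ is $C^2$ near $R(x_*)$.
- **(K4)** $G_\theta=0$, and $R$ is $C^1$ near an interior point $x_*$ of $\mathcal X$ at which its Jacobian $R'(x_*)$ has rank $m$. The body $\mathcal K$ is arbitrary.

The excitation condition in (K2) holds whenever $R(\mathcal X)$ spans $\mathbb R^m$. For a strongly convex $\mathcal K$, it asks only that $R\not\equiv0$.

Condition (K3) is generic for semialgebraic bodies. For such a body $h_{\mathcal K}$ is semialgebraic and homogeneous, hence $C^2$ off a closed cone of measure zero. So if $R\not\equiv0$, its geometric requirement holds for almost every rotation of $\mathcal K$.

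### C. Background on Wasserstein Distances

For a lower semicontinuous metric $\rho$, let $W_\rho(P,Q)$ be the infimum of $\mathbb E\rho(z,\tilde z)$ over all couplings of $P$ and $Q$. Let $W^p$ be the Euclidean $p$-Wasserstein distance. The cost $W_\rho$ is convex under mixtures [15, Theorem 4.8]. Hence a contraction estimate for all pairs of initial points extends to all pairs of initial laws.

### D. Main Contraction Result

Put $\omega(x)=1+\beta V(x)$ and $U(x)=1+\gamma V(x)^2$. Our metric is
$$
\rho(z,\tilde z)=
\begin{cases}
\omega(x)+\omega(\tilde x),&x\ne\tilde x,\\
2\omega(x)\wedge N\,U(x)\,|\theta-\tilde\theta|,&x=\tilde x.
\end{cases}\tag{6}
$$
We allow $N=\infty$, with $\infty\cdot0=0$. Then $\rho$ is the weighted discrete metric of Hairer and Mattingly [16].

To define the constants, first choose a 1-periodic Lipschitz path $g$ in $\mathcal X$, a radius $\eta\in(0,1]$ and a time $T_0\ge1$. In (K2) and (K3), also choose a factor $q<1$.

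*Case (K1).* Take $g$ constant, $\eta=1$ and $T_0=1+D/\sigma_\theta$, with $T_0=1$ if $m=0$.

*Case (K2).* Take $g$ such that
$$\nu:=\min_j\Big|\int_0^1\langle d_j,R(g_t)\rangle\,dt\Big|>0.$$
The appendix shows that such a path exists. Take $\eta$ such that $|R(x)-R(g_t)|\le\nu/(4J)$ whenever $|x-g_t|\le\eta$, and set $T_0=\lceil8JD/\nu\rceil$. Let $q$ be the largest of the following numbers over the factors:
$$
\begin{cases}
e^{-D/r}&\text{for an $r$-strongly convex factor},\\
\big(1-(8\chi)^{-3m'}/64\big)^{1/2}&\text{for a polytope of dimension }m'.
\end{cases}\tag{7}
$$
For a polytope with outward unit facet normals $a_i$, the number $\chi\ge1$ is any constant such that $|y|\le\chi\max_{i\in I}|\langle a_i,y\rangle|$ for all nonempty $I$ and all $y\in\operatorname{span}\{a_i:i\in I\}$.

*Case (K3).* Put $v=R(x_*)$. Choose $r,r_1>0$ such that $h_{\mathcal K}$ is $C^2$ with $\nabla^2h_{\mathcal K}\preceq rI$ on the ball of radius $r_1$ about $v$. Take $g\equiv x_*$, and $\eta$ such that $|R(x)-v|\le r_1/8$ for $|x-x_*|\le\eta$. Set $T_0=\max\{1,\,2r,\,48|v|D/r_1^2\}$ and $q=e^{-1}$.

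*Case (K4).* Let $F$ be a right inverse of $R'(x_*)$. Take $g\equiv x_*$. Take $\eta$ such that the closed ball of radius $3\eta$ about $x_*$ lies in the interior of $\mathcal X$ and $\|R'F-I\|\le1/2$ on it. Set $T_0=1\vee(28D\|F\|/\eta)$.

Next, let $r_0>0$ be such that $g$ and $\{V\le8M\}$ lie in $\{|x|\le r_0\}$. Define
$$
\begin{aligned}
b&=2\max\{|H(x,\theta)|:x\in\mathcal X,\ |x|\le3r_0+1,\ \theta\in\mathcal K\}+2r_0+\operatorname{Lip}(g),\\
\Gamma&=\frac{(2\sigma_x^2+\tau+2\eta b)^2}{4\sigma_x^2\eta^2},\qquad
T=\max\{1+kT_0,\ \lambda^{-1}\log4\}.
\end{aligned}
$$
In (K1) and (K4), set $k=\kappa=\gamma=1$ and $N=\infty$. In (K2) and (K3), set
$$\kappa=\frac{1-q}{2}\,e^{-\Gamma(1+T_0)},\qquad\gamma=\frac{\kappa}{4M^2},\qquad N=\frac{24LM\sqrt T}{\gamma},$$
and let $k$ be the least positive integer such that
$$NDq^k\max\{U(x):x\in\mathcal X,\ |x|\le r_0+1\}\le1.\tag{8}$$
It exists because $N=O(\sqrt k)$.

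In (K1)–(K3), put $\varepsilon=e^{-(6\Gamma+2)T}$. In (K4), let $\varepsilon\in(0,1]$ be the constant produced in Lemma 5. Finally, set
$$\beta=\frac{\varepsilon}{4M},\qquad a=\frac{\min\{2\kappa,\varepsilon\}}{8T}.$$

**Theorem 1.** *Assume nonexplosion, (4), and one of (K1)–(K4). Then $\rho$ is a lower semicontinuous metric. If $P_t$ and $Q_t$ are the laws of two solutions of (1), and $V$ is integrable under $P_0$ and $Q_0$, then*
$$W_\rho(P_t,Q_t)\le e^{-at}\,W_\rho(P_0,Q_0)\qquad\text{for all }t\ge T.$$
*For $0\le t<T$, the same bound holds with an extra factor $3$. In case (K2), the metric and the constants depend on $G_\theta$ only through the constants in (4) and (5).*

**Corollary 1.** *Under the assumptions of Theorem 1, equation (1) has a unique stationary distribution $\pi$, and $\int V\,d\pi\le M$. If $\int V\,dP_0<\infty$, the $x$-marginals satisfy*
$$\int\omega\,d|P^x_t-\pi^x|\le3e^{-at}\,W_\rho(P_0,\pi).$$
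*In cases (K1) and (K4), this holds for the joint laws. In all cases, if $p\ge1$ and $|x|^p/V(x)$ is bounded, then $W^p(P_t,\pi)=O(e^{-at/p})$.*

*Proof.* By (2), Grönwall's inequality and nonexplosion, solutions depend continuously on the initial point. So the process is Feller, and (4) gives a stationary distribution by the Krylov–Bogoliubov argument.

For any stationary $\pi$ and any $c>0$,
$$\int(V\wedge c)\,d\pi\le\int\big((e^{-\lambda t}V+M)\wedge c\big)\,d\pi.$$
Letting $t\to\infty$ and then $c\to\infty$ gives $\int V\,d\pi\le M$. Uniqueness now follows from Theorem 1.

The weighted variation bounds follow from $\rho\ge(\omega(x)+\omega(\tilde x))\mathbb I(x\ne\tilde x)$. When $N=\infty$, the indicator can be replaced by $\mathbb I(z\ne\tilde z)$.

For the last claim, $|z-\tilde z|^p$ is at most $3^{p-1}(|x|^p+|\tilde x|^p+D^p)$. If $x=\tilde x$, it is also at most $D^p\wedge D^{p-1}|\theta-\tilde\theta|$. Thus it is bounded by a constant times $\rho$. ∎

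### E. Discussion

The equations in [2] correspond to $m=0$, after a linear change of coordinates. Their Lyapunov function $\mathscr V$, with constants $C$ and $\lambda$, gives (4) with $V=1+\mathscr V$ and $M=1+C/\lambda$. Their metric is then equivalent to (6). So Theorem 1 recovers exponential contraction in their setting, with a different rate and a constant factor. We do not claim a better rate when $m=0$.

The gain is in the dependence on $G_\theta$. Fix $H$, $R$, $G_x$, the domains and the constants in (4) and (5). Case (K1) gives $a\ge\exp(-c(1+1/\sigma_\theta))$, and case (K2) gives a rate that does not involve $G_\theta$. Cases (K2)–(K4) allow $G_\theta=0$, where the theorem of [2] does not apply.

## IV. Application to Adaptive Regulation

### A. Problem Setup

We consider the closed loop of [2, Section IV], with $\mathcal X=\mathbb R^n$:
$$
\begin{aligned}
dx_t&=\big(Ax_t+B(\bar\Theta-\Theta_t)^\top\Lambda(x_t)\big)\,dt+G_x\,dw_t^x,\\
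d\Theta_t&=\Lambda(x_t)x_t^\top PB\,dt+G_\theta\,dw^\theta_t-d\psi_t.
\end{aligned}\tag{9}
$$
The matrix $A$ is Hurwitz, and $A^\top P+PA=-Q$ with $P,Q\succ0$. The matrix $G_x$ is invertible. We assume that $B\in\mathbb R^{n\times\ell}$ has full column rank. The feature vector $\Lambda(x)=(x,\Psi(x))\in\mathbb R^{n'}$ is Lipschitz with constant $\mathcal L$.

We identify $\Theta\in\mathbb R^{n'\times\ell}$ with $\theta\in\mathbb R^m$ through the Frobenius inner product. The convex body $\mathcal K$ contains the true parameter $\bar\Theta$. The usual projected update rule is the case $G_\theta=0$.

### B. Lyapunov Bounds

Let $V(x)=1+x^\top Px$ and $\mathscr V=V(x)+|\Theta-\bar\Theta|^2$. Put
$$\mu=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)},\qquad C=\operatorname{tr}(G_x^\top PG_x)+\operatorname{tr}(G_\theta^\top G_\theta)+\mu(D^2+1).$$
As in [2], the terms containing $\Lambda$ cancel in Itô's formula, and the reflection term is nonpositive because $\bar\Theta\in\mathcal K$. Thus $d\mathscr V\le(C-\mu\mathscr V)\,dt+d\mathcal M$, where the local martingale $\mathcal M$ satisfies
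$$d[\mathcal M]=4\big(|G_x^\top Px|^2+|G_\theta^\top(\theta-\bar\theta)|^2\big)\,dt\le4C\mathscr V\,dt.$$
The drift of $\mathscr V^2$ is therefore at most
$$6C\mathscr V-2\mu\mathscr V^2\le9C^2/\mu-\mu\mathscr V^2.$$
Localization gives nonexplosion and $\mathbb E\mathscr V_t^2\le e^{-\mu t}\mathscr V_0^2+9C^2/\mu^2$. Hence (4) and (5) hold with
$$\lambda=\frac\mu2,\qquad M=D^2+\frac{3C}{\mu},\qquad L=\|G_x^{-1}B\|\Big(|\Lambda(0)|+\frac{\mathcal L}{\sqrt{\lambda_{\min}(P)}}\Big).$$
One value of $M$ serves for all $G_\theta$ in a bounded set.

### C. Excitation for Adaptive Regulation

Here $R(x)=\Lambda(x)x^\top PB$, which is not identically zero. A nonzero direction $d\in\mathbb R^\ell$ in row $i$ of $\Theta$ gives the function $\Lambda_i(x)\,x^\top PBd$. A nonzero direction $d\in\mathbb R^{n'}$ in column $j$ gives $\langle d,\Lambda(x)\rangle\,(x^\top PB)_j$.

In both expressions the last factor is a nonzero linear form, so it is nonzero on a dense set. By continuity, the product vanishes identically only if the first factor does.

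If $\ell=1$ and $\Lambda(x)=x$, then $R'(x)=(x^\top PB)I+x(PB)^\top$. Its determinant is $2(x^\top PB)^n$, so the rank condition in (K4) holds. Combining these facts with Section III proves the following.

**Theorem 2.** *Under the assumptions of Section IV-A, Theorem 1 and Corollary 1 apply to (9) in each of the cases below. In particular, the closed loop converges exponentially in $W^2$ to a unique stationary distribution from every initial law with finite second moment.*

1. *$G_\theta$ is arbitrary and $\mathcal K$ is strongly convex.*
2. *$G_\theta$ is arbitrary, no feature vanishes identically, and each row of $\Theta$ is constrained separately to a polytope or a strongly convex body.*
3. *$G_\theta$ is arbitrary, the features are linearly independent, and each column of $\Theta$ is constrained separately to a polytope or a strongly convex body.*
4. *$G_\theta=0$ and $\mathcal K$ is obtained from a given semialgebraic convex body by a rotation about $\bar\Theta$, outside a null set of rotations.*
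5. *$G_\theta=0$, $\ell=1$, $\Lambda(x)=x$, and $\mathcal K$ is arbitrary.*
6. *$G_\theta=\sigma I$ with $0<\sigma\le1$, and $\mathcal K$ is arbitrary.*

*In cases 1–3, one metric and one rate serve for all $G_\theta$ in any bounded set. In case 6, $a\ge e^{-c/\sigma}$ with $c$ independent of $\sigma$.*

For comparison, take $G_\theta=\sigma I$ with small $\sigma$. The rate in [2, Theorem 1] is then at most
$$\frac{\sigma^2}{2}\Big(\int_0^{c_1}e^{c_2s/\sigma^2}\,ds\Big)^{-1}$$
for positive constants $c_1,c_2$ independent of $\sigma$. This is $O(e^{-c/\sigma^2})$ for some $c>0$.

## V. Examples

Let $G_\theta=0$ and $\ell\ge2$ in (9). Choose a nonzero skew-symmetric $\Sigma\in\mathbb R^{\ell\times\ell}$. Let $d$ be the unit vector proportional to the matrix whose first $n$ rows are $PB\Sigma$ and whose other rows vanish. Then $\langle d,R(x)\rangle$ is a multiple of $x^\top PB\Sigma^\top B^\top Px$, which is zero.

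Write $\Theta-\bar\Theta=sd+y$ with $y\perp d$. Only the reflection can change $s$. In particular, Hörmander's condition fails at every interior point.

**Example 1: convergence in total variation can fail.** Let $\mathcal K$ be the unit ball about $\bar\Theta$, so that Theorem 2 applies. By (3), $\dot s=-|\dot\psi|\,s$. The slice $\{s=0\}$ is invariant, so it carries a stationary distribution, which must be $\pi$. If $s_0\ne0$, then $s_t\ne0$ for all $t$, and $P_t$ is singular to $\pi$. Thus no metric that dominates a multiple of the discrete metric, such as the one in [2], can give exponential contraction.

**Example 2: excitation cannot be dropped.** Let $\mathcal K$ be a rectangular box with an edge parallel to $d$. Then $s_t$ is constant, and every slice carries a stationary distribution. The same happens for $\ell=1$ if $\langle d,\Lambda\rangle\equiv0$ for some unit vector $d$.

Together with case 3 of Theorem 2, this gives an exact criterion. For $G_\theta=0$, the loop (9) contracts exponentially for *every* full-dimensional polytope containing $\bar\Theta$ if and only if $\ell=1$ and the features are linearly independent.

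**Example 3: strict convexity is not enough.** Let $\mathcal K=\{|y|^2+s^4\le1\}$, which is smooth and strictly convex. On its boundary, the normal $(2y,4s^3)$ has inner product at least $2$ with $(y,s)$. Since $|(y,s)|\le\sqrt2$, its length is at least $\sqrt2$.

If $s_0\ne0$, then $s_t$ never vanishes, and (3) gives $\frac{d}{dt}s_t^{-2}\le6|R(x_t)|$. Since $|R|\le cV$, (4) yields $\mathbb E s_t^{-2}\le c'(1+t)$. By Jensen's inequality,
$$\mathbb E|s_t|\ge\big(c'(1+t)\big)^{-1/2}.$$
A solution started in $\{s=0\}$ stays there. So the $W^1$ distance between the two laws does not decay exponentially.

## VI. Conclusion

### A. Practical Implications

In the cases of Theorem 2 that allow $G_\theta=0$, the projected update rule needs no added noise to converge exponentially in law. These cases include ellipsoids. If no feature vanishes identically, they also include coordinate boxes and products of polygons over the rows, as used in the simulation of [2]. The rates are worst-case bounds and will usually be very small.

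### B. Closing Remarks

We have shown that, under conditions on the constraint set or the update, contraction survives the loss of parameter noise. We have not settled the case of an arbitrary convex body when $G_\theta=0$ and $R(\mathcal X)$ merely spans $\mathbb R^m$. We also do not know whether another metric would remove the factor $3$ at short times.

## Appendix: Proof of Theorem 1

We change measure so that two solutions share the same state path. Their parameters then cannot move apart. In (K2) and (K3), the state pushes both parameters against the boundary with positive probability, and this brings them closer. In (K1) and (K4), a further change of measure makes them meet.

The division into near and far pairs and the use of Girsanov's theorem follow [7], [8], [16]. Contraction by boundary curvature is known for reflected Brownian motion [17], [18]. The polytope estimate is related to results on products of projections [19] and on derivatives of reflected Brownian motion [20]. Adding a drift to force a meeting is an idea from [21].

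Throughout, $\Delta_t=\theta_t-\tilde\theta_t$ and $\delta=|\Delta_0|$.

### The Metric Property

On each fiber $\{x\}\times\mathcal K$, the function $\rho$ is a truncated Euclidean metric or a discrete metric, bounded by $2\omega(x)$. A detour through another fiber costs at least $2\omega(x)$.

If $x\ne\tilde x$, any chain from $z$ to $\tilde z$ leaves the first fiber and enters the second. It therefore costs at least $\omega(x)+\omega(\tilde x)$. This proves the triangle inequality.

Finally, $\rho$ is lower semicontinuous on the closed set $\{x=\tilde x\}$. It is at most the continuous function $\omega(x)+\omega(\tilde x)$ there and equals it elsewhere. So $\rho$ is lower semicontinuous.

### Contraction by the Boundary

The first lemma uses only the net displacement of the input.

**Lemma 1.** *Let $\mathcal K$ be a product as in (K2). Let $\theta$ and $\tilde\theta$ solve the Skorokhod problem on $[0,t_1]$ with the same continuous input $f$. If $|\langle d_j,f_{t_1}-f_0\rangle|\ge2D$ for all $j$, then $|\Delta_{t_1}|\le q\delta$, with $q$ given by (7).*

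*Proof.* The problem splits over the factors, so we treat one factor. We may assume that $\delta>0$ and $\psi_0=\tilde\psi_0=0$.

For an $r$-strongly convex factor,
$$d|\Delta|^2\le-r^{-1}|\Delta|^2\,(|d\psi|+|d\tilde\psi|).$$
Each reflection term has total variation at least $|f_{t_1}-f_0|-D\ge D$. Thus $|\Delta_{t_1}|\le e^{-D/r}\delta$.

For a polytope, write $\psi=\sum_ia_il_i$, where $l_i$ is continuous, nondecreasing, and increases only when $\theta$ is on facet $i$. Define $\tilde l_i$ likewise, and put $\mu_i=l_i+\tilde l_i$. We have $\langle a_i,\Delta\rangle\ge0$ when $l_i$ increases and $\langle a_i,\Delta\rangle\le0$ when $\tilde l_i$ increases. Hence
$$d|\Delta|^2=-2\sum_i|\langle a_i,\Delta\rangle|\,d\mu_i.\tag{10}$$

For $j=0,\dots,m'$, let $\alpha_j=(8\chi)^{j-m'-1}$ and
$$S_j=\operatorname{span}\{a_i:|\langle a_i,\Delta_0\rangle|\le\alpha_j\delta\}.$$
Then $|\Pi_{S_j}\Delta_0|\le\chi\alpha_j\delta\le\delta/8$. So these $m'+1$ nested subspaces are all proper, and $S_{j-1}=S_j$ for some $j\ge1$. Put $S=S_j$ and $\alpha=\alpha_j$. Then $(8\chi)^{-m'}\le\alpha\le1$, and
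$$|\Pi_S\Delta_0|\le\alpha\delta/8,\qquad|\langle a_i,\Delta_0\rangle|>\alpha\delta\quad\text{whenever }a_i\notin S.$$

Suppose the conclusion fails. Then $|\Delta_{t_1}|^2>(1-\alpha^3/64)\delta^2$. Let $t_2$ be the first time at which $|\Delta_t-\Delta_0|=\alpha\delta/2$, or $t_1$ if there is none. On $[0,t_2]$ we have $|\langle a_i,\Delta_t\rangle|\ge\alpha\delta/2$ for $a_i\notin S$. So (10) gives
$$\sum_{a_i\notin S}\mu_i(t_2)\le\alpha^2\delta/64.\tag{11}$$
Therefore $|\Pi_{S^\perp}(\Delta_{t_2}-\Delta_0)|\le\alpha^2\delta/64$. Since $|\Delta_{t_2}|\le\delta$,
$$|\Pi_S\Delta_{t_2}|^2\le|\Pi_S\Delta_0|^2+|\Pi_{S^\perp}\Delta_0|^2-|\Pi_{S^\perp}\Delta_{t_2}|^2\le\tfrac{3}{64}\alpha^2\delta^2.$$
It follows that
$$|\Delta_{t_2}-\Delta_0|\le\big(\tfrac1{64}+\tfrac18+\tfrac14\big)\alpha\delta<\tfrac12\alpha\delta,$$
so $t_2=t_1$.

The facet normals span the whole space. Hence $S$ lies in a hyperplane spanned by facet normals, and some critical direction $d$ is orthogonal to $S$. By (11),
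$$|\langle d,f_{t_1}-f_0\rangle|\le D+|\langle d,\psi_{t_1}\rangle|\le D+D/64.$$
This contradicts the hypothesis. ∎

The path $g$ in (K2) exists for the following reason. Pick $x_j$ with $\langle d_j,R(x_j)\rangle\ne0$. Each of the $J$ linear forms $p\mapsto\sum_ip_i\langle d_j,R(x_i)\rangle$ is nonzero, so some probability vector $p$ avoids all their kernels. Let $g$ rest at $x_i$ for a fraction of time close to $p_i$, and move quickly along segments between these points.

**Lemma 2.** *Assume (K2) or (K3), and let $I=[s,s+T_0]$. There is an event $E_I$ of probability at least $1/2$, determined by the increment of $w^\theta$ over $I$, with the following property. Let $\theta$ and $\tilde\theta$ solve the second equation of (1) on $I$ with the same $w^\theta$ and the same path $x$. If $E_I$ occurs and $|x_t-g_t|\le\eta$ on $I$, then $|\Delta_{s+T_0}|\le q|\Delta_s|$.*

*Proof.* Assume (K2), and put $c=T_0\nu/(2J)$, so that $2D\le c/2$. The displacement of the input along $d_j$ differs by at most $c/2$ from $c_j+\xi_j$, where
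$$c_j=\int_I\langle d_j,R(g_t)\rangle\,dt,\qquad\xi_j=\langle d_j,G_\theta(w^\theta_{s+T_0}-w^\theta_s)\rangle.$$
Let $E_I$ be the event that $|c_j+\xi_j|\ge c$ for all $j$. On this event Lemma 1 applies.

Since $T_0$ is an integer, $|c_j|\ge T_0\nu\ge2c$. A centered Gaussian density is at most $1/(4|y|)$ at $y$, whatever its variance. Hence
$$\mathbb P(|c_j+\xi_j|<c)\le\frac{2c}{4(|c_j|-c)}\le\frac1{2J}.$$
This also holds if $\xi_j$ has variance zero. A union bound gives $\mathbb P(E_I)\ge1/2$.

Assume (K3), and let $E_I$ be the sure event. By (3),
$$|\dot\theta|^2=\langle R(x),\dot\theta\rangle\le\langle v,\dot\theta\rangle+r_1|\dot\theta|/8,$$
so $|\dot\theta|^2\le2\langle v,\dot\theta\rangle+r_1^2/64$. Thus $\int_I|\dot\theta|^2\le2|v|D+r_1^2T_0/64$. The set of times at which $|\dot\theta|>r_1/2$ therefore has measure at most
$$8|v|D/r_1^2+T_0/16\le T_0/4.$$

The same holds for $\tilde\theta$. So, on a set of times of measure at least $T_0/2$, both $\dot\psi$ and $\dot{\tilde\psi}$ lie within $5r_1/8$ of $v$. At these times $\theta=\nabla h_{\mathcal K}(\dot\psi)$ and $\tilde\theta=\nabla h_{\mathcal K}(\dot{\tilde\psi})$.

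Hence $\Delta=Y(\dot\psi-\dot{\tilde\psi})$ for an averaged Hessian $Y$ with $0\preceq Y\preceq rI$. This gives
$$\tfrac{d}{dt}|\Delta|^2=-2\langle\Delta,\dot\psi-\dot{\tilde\psi}\rangle\le-2|\Delta|^2/r.$$
At other times $|\Delta|$ does not increase. Thus $|\Delta_{s+T_0}|\le e^{-T_0/(2r)}|\Delta_s|\le q|\Delta_s|$. ∎

### Regularity of the Reflected Velocity

In case (K4), the cost of the change of measure involves $\dot\Delta$. We control it by comparing a reflected velocity with its difference quotients. The estimate does not depend on the convex set.

**Lemma 3.** *Let $I=[t_1,t_2]$ and $h>0$. Suppose (3) holds on $[t_1,t_2+h]$. Suppose that on this interval $|\dot f|\le c_1$, and $|\dot f_t-\dot f_s|\le c_2$ whenever $|t-s|\le h$. Then*
$$\int_I\Big|\dot\theta_t-\frac{\theta_{t+h}-\theta_t}{h}\Big|^2dt\le c_1^2h+2c_1c_2(t_2-t_1).$$

*Proof.* Put $y_t=(\theta_{t+h}-\theta_t)/h$ and $e_t=h^{-1}\int_t^{t+h}|\dot\theta_s|^2ds$. Then $|y_t|^2\le e_t$. We have $\langle\dot\psi_t,y_t\rangle\le0$ and $\langle\dot f_s,\dot\theta_s\rangle=|\dot\theta_s|^2$. Therefore
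$$\langle\dot\theta_t,y_t\rangle\ge\langle\dot f_t,y_t\rangle\ge e_t-c_1c_2.$$
Consequently $|\dot\theta_t-y_t|^2\le|\dot\theta_t|^2-e_t+2c_1c_2$. Integrate over $I$. Fubini's theorem and $|\dot\theta|\le c_1$ give $\int_I(|\dot\theta_t|^2-e_t)\,dt\le c_1^2h$. ∎

### Staying in a Tube

For a solution with $V(x_0)\le8M$, let $\bar g_t=(1-t)x_0+tg_1$ for $t\le1$, and $\bar g_t=g_t$ for $t\ge1$. Define
$$\zeta=\inf\{t:|x_t-\bar g_t|\ge\eta\}.$$

**Lemma 4.** *For every $t\ge0$, $\mathbb P(\zeta>t\mid w^\theta)\ge e^{-\Gamma t}$ almost surely.*

*Proof.* Add the whole path of $w^\theta$ to the initial sigma-algebra. Then $w^x$ remains a Brownian motion.

Let $y=x-\bar g$ and $s=\eta^2-|y|^2$. Since $\bar g_t\in\mathcal X$, reflection can only increase $s$. Before $\zeta$, the drift of $s$ is at least $-(2\eta b+\tau)$. Its quadratic variation has density
$$4|G_x^\top y|^2\ge4\sigma_x^2(\eta^2-s).$$
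So the drift of $s^2$ is at least
$$4\sigma_x^2\eta^2-2(2\sigma_x^2+\tau+2\eta b)\,s\ge-\Gamma s^2.$$
Thus $e^{\Gamma(t\wedge\zeta)}s_{t\wedge\zeta}^2$ is a submartingale. Since $s_0=\eta^2$, $s_\zeta=0$ and $s\le\eta^2$, the claim follows. ∎

### Coupling by Change of Measure

Fix $t$, and let $z$ solve (1) with noise $w$. Let $\tilde z$ solve (1) with noise $w+\int u\,ds$, where $u=(u^x,u^\theta)$ is progressively measurable. Put
$$Z=\exp\Big(-\int_0^t\langle u,dw\rangle-\frac12\int_0^t|u|^2ds\Big).$$
Suppose $\mathbb EZ=1$. By Girsanov's theorem and uniqueness, under $Z\cdot\mathbb P$ the process $\tilde z$ has the law of the solution of (1) started at $\tilde z_0$.

Write $\mathcal W_t$ for the $W_\rho$ distance between the time-$t$ laws of (1) started at $z_0$ and $\tilde z_0$. Take the image of $(1\wedge Z)\cdot\mathbb P$ under $(z_t,\tilde z_t)$, and couple the two remaining measures, which have equal mass, in any way. Since $\rho\le\omega(x)+\omega(\tilde x)$, we obtain
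$$\mathcal W_t\le\mathbb E\big[(1\wedge Z)\rho(z_t,\tilde z_t)+(1-Z)^+\omega(x_t)+(Z-1)^+\omega(\tilde x_t)\big].\tag{12}$$

If $\int_0^t|u|^2ds\le c$ almost surely, then $\mathbb EZ=1$ and $\mathbb EZ^{-1}\le e^c$. For any event $\mathcal E$, the Cauchy–Schwarz inequality then gives
$$\mathbb E[(1\wedge Z)\mathbb I_{\mathcal E}]\ge\frac{\mathbb P(\mathcal E)^2}{\mathbb E[1\vee Z^{-1}]}\ge\tfrac12e^{-c}\,\mathbb P(\mathcal E)^2.\tag{13}$$

**Lemma 5.** *Let $V(x_0)\vee V(\tilde x_0)\le8M$ and $t\in[T,2T]$. There are a control $u$ with $\mathbb EZ=1$ and an event $\mathcal E$ such that $\rho(z_t,\tilde z_t)\le1$ on $\mathcal E$ and*
$$\mathbb E[(1\wedge Z)\mathbb I_{\mathcal E}]\ge\varepsilon.$$
*In case (K4), this holds for some $\varepsilon\in(0,1]$ independent of $z_0$, $\tilde z_0$, $t$ and $\beta$.*

*Proof.* In every case we set $u=0$ after $\zeta$.

First drive $\tilde x$ by the same noise as $x$, with drift
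$$H(z)+2r_0\frac{x-\tilde x}{|x-\tilde x|},$$
until the two meet. Afterwards set $\tilde x=x$. The added drift is bounded, and it is locally Lipschitz before the meeting. By (2), $d|x-\tilde x|\le-2r_0\,dt$, so the meeting occurs by time $1$ on $\{\zeta>1\}$.

Let $\tilde\theta$ solve the second equation of (1) along $\tilde x$. Before $\zeta$ we have $|x|\le r_0+1$ and $|\tilde x|\le3r_0+1$. Hence this construction has $|u^x|^2\le b^2/\sigma_x^2\le\Gamma$.

*Cases (K2) and (K3).* Take $u^\theta=0$. Let $\mathcal E$ be the intersection of $\{\zeta>t\}$ with the events $E_I$ for the $k$ consecutive intervals of length $T_0$ starting at time $1$. These $k$ events are independent. By Lemma 4,
$$\mathbb P(\mathcal E)\ge2^{-k}e^{-2\Gamma T}.$$
On $\mathcal E$ we have $x_t=\tilde x_t$ and $|\Delta_t|\le Dq^k$, so $\rho\le1$ by (8). Apply (13) with $c=2\Gamma T$. Since $k+1\le T$, the resulting bound $2^{-2k-1}e^{-6\Gamma T}$ is at least $\varepsilon$.

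*Case (K1).* From time $1$, add the drift $(D/T_0)\Delta/|\Delta|$ to $\tilde\theta$ until it meets $\theta$. By (2), this takes at most $T_0$ units of time. It costs
$$\int|u^\theta|^2ds\le\frac{D^2}{\sigma_\theta^2T_0}\le T.$$
If $m=0$, this step is omitted. On $\mathcal E=\{\zeta>t\}$ we have $z_t=\tilde z_t$. Now (13) with $c=(2\Gamma+1)T$ gives the bound $\frac12e^{-(6\Gamma+1)T}\ge\varepsilon$.

*Case (K4).* We modify the construction on $[1,1+T_0)$. Measure time there by $s\in[0,T_0)$, and put
$$\varphi(s)=D\Big(1-\frac{s^2}{T_0^2}\Big)^7,\qquad p(s)=-\frac{2\varphi'(s)}{\varphi(s)}=\frac{28s}{T_0^2-s^2}.$$
Set
$$\tilde x_s=x_s+p(s)F\Delta_s,$$
and let $\tilde\theta$ solve the reflected equation with drift $R(\tilde x_s)$. This drift is locally Lipschitz in $\tilde\theta$. Since $p(0)=0$, the path $\tilde x$ has no jump.

Before $\zeta$, and as long as $|\tilde x-x|\le2\eta$, the choice of $\eta$ gives
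$$\langle\Delta,R(x)-R(\tilde x)\rangle\le-p|\Delta|^2/2.$$
By (2), $|\Delta_s|\le\varphi(s)$. Hence
$$|\tilde x_s-x_s|\le\|F\|\,p(s)\varphi(s)\le28D\|F\|/T_0\le\eta.$$
So the construction continues until $\zeta$ or the end of the interval, and neither state touches $\partial\mathcal X$. Both $\Delta_s$ and $\tilde x_s-x_s$ tend to zero as $s\uparrow T_0$. After that we set $\tilde z=z$. The control on the interval is
$$u^x=G_x^{-1}\big(H(z)-H(\tilde z)+p'F\Delta+pF\dot\Delta\big).\tag{14}$$

Choose $c_3$ so that the $\frac13$-Hölder seminorm of $w^x$ on $[0,2T]$ exceeds $c_3$ with probability at most $\frac12e^{-2\Gamma T}$. Let $\mathcal E$ be the event that $\zeta>t$ and this seminorm is at most $c_3$. Then $\mathbb P(\mathcal E)\ge\frac12e^{-2\Gamma T}$.

We bound the cost on $\mathcal E$. All implied constants below are deterministic and uniform in the initial points and $t$. Let $\alpha=2^{-j}$ with $j\ge1$, and put
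$$I=[T_0-2\alpha,\,T_0-\alpha],\qquad h=\alpha^6\le\alpha/2.$$
On $I$ extended to the right by $h$, we have $|\Delta|=O(\alpha^7)$ and $|\tilde x-x|=O(\alpha^6)$. The path $x$ is $\frac13$-Hölder there. So $R(x)$ and $R(\tilde x)$ are bounded and vary by $O(\alpha^2)$ over times $h$.

Apply Lemma 3 to $\theta$ and to $\tilde\theta$. Each resulting integral is $O(\alpha^3)$. The two difference quotients differ by $|\Delta_{s+h}-\Delta_s|/h=O(\alpha)$. Therefore
$$\int_I|\dot\Delta|^2ds=O(\alpha^3).$$
On $I$ we have $p=O(\alpha^{-1})$ and $p'=O(\alpha^{-2})$. So (14) gives $\int_I|u^x|^2ds=O(\alpha)$, which is summable over $j$. For $s\le T_0-1$, the control is bounded, by (3).

Thus the total cost on $\mathcal E$, including the first unit of time, is at most a constant $c_4$. We now also switch off $u$ when its cost reaches $c_4+1$. This changes nothing on $\mathcal E$, where $z_t=\tilde z_t$. By (13), we may take
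$$\varepsilon=\tfrac18e^{-c_4-1-4\Gamma T}.\qquad∎$$

### Near Pairs

Assume (K2) or (K3). Let $x_0=\tilde x_0$ and $\rho(z_0,\tilde z_0)=NU(x_0)\delta$. Write $V_0=V(x_0)$, and let $t\le2T$.

Take $\tilde x=x$, and let $\tilde\theta$ have the same input as $\theta$. Then $|\Delta|$ is nonincreasing, $u^\theta=0$, and
$$u^x=G_x^{-1}\big(H(x,\theta)-H(x,\tilde\theta)\big),\qquad|u_s|\le L\,V(x_s)\,\delta.$$
To see that $\mathbb EZ=1$, let $\zeta_j$ be the first time that $|x|\ge j$. The control is bounded before $\zeta_j$. So $\mathbb E[Z\,\mathbb I(\zeta_j>t)]$ is the probability that the solution of (1) from $\tilde z_0$ keeps $|x|<j$ on $[0,t]$. This tends to $1$ by nonexplosion.

Using $\sqrt Z\ge1+\frac12\log Z$, then (5) and $V_0+M\le2MV_0$, we get
$$\mathbb E(1-\sqrt Z)^2\le-\mathbb E\log Z=\tfrac12\mathbb E\int_0^t|u|^2ds\le4TL^2M^2V_0^2\delta^2.$$
Under both $\mathbb P$ and $Z\cdot\mathbb P$, the $L^2$ norm of $\omega(x_t)$ is at most $1+\beta(V_0+M)\le\frac32V_0$. Factor $|1-Z|=|1-\sqrt Z|(1+\sqrt Z)$ and apply the Cauchy–Schwarz inequality:
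$$\mathbb E\big[|1-Z|\,\omega(x_t)\big]\le6LM\sqrt T\,V_0^2\delta=\tfrac14N\gamma V_0^2\delta.$$
Thus (12) gives
$$\mathcal W_t\le N\,\mathbb E\big[U(x_t)|\Delta_t|\big]+\tfrac14N\gamma V_0^2\delta.\tag{15}$$

Now let $t\in[T,2T]$. Since $e^{-\lambda t}\le1/4$, (5) gives
$$\mathbb EU(x_t)\le1+\tfrac\kappa2+\tfrac18\gamma V_0^2.$$
If $V_0\le8M$, Lemmas 2 and 4 show that $|\Delta_t|\le q\delta$ with probability at least $\frac12e^{-\Gamma(1+T_0)}$. As $U\ge1$, this gives
$$\mathbb E\big[U(x_t)|\Delta_t|\big]\le\delta\,\big(\mathbb EU(x_t)-\kappa\big).$$
If $V_0>8M$, we use $|\Delta_t|\le\delta$ and $\kappa\le\gamma V_0^2/16$ instead. In either case,
$$\mathbb E\big[U(x_t)|\Delta_t|\big]\le\delta\big(1-\tfrac\kappa2+\tfrac3{16}\gamma V_0^2\big).$$
Substituting in (15),
$$\mathcal W_t\le N\delta\big(1-\tfrac\kappa2+\tfrac7{16}\gamma V_0^2\big)\le\big(1-\tfrac\kappa2\big)\rho(z_0,\tilde z_0).\tag{16}$$

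### Far Pairs

In all four cases, every remaining pair of distinct points has $\rho(z_0,\tilde z_0)=2+\beta Y$, where $Y=V(x_0)+V(\tilde x_0)$. Let $t\in[T,2T]$. The right side of (12) equals
$$\mathbb E\omega(x_t)+\mathbb E[Z\omega(\tilde x_t)]-\mathbb E\big[(1\wedge Z)\big(\omega(x_t)+\omega(\tilde x_t)-\rho(z_t,\tilde z_t)\big)\big].$$
By (4), the first two terms sum to at most $2+\varepsilon/2+\beta Y/4$. The integrand in the last term is nonnegative.

If $V(x_0)\vee V(\tilde x_0)\le8M$, use the control of Lemma 5. The last expectation is then at least $\varepsilon$. Otherwise take $u=0$ and note that $\beta Y/2\ge\varepsilon$. In either case,
$$\mathcal W_t\le2-\tfrac\varepsilon2+\tfrac34\beta Y\le\big(1-\tfrac\varepsilon4\big)\rho(z_0,\tilde z_0).\tag{17}$$

### Iteration

By (16), (17) and the convexity of $W_\rho$, each time step of length in $[T,2T]$ multiplies $W_\rho$ by at most $1-2aT\le e^{-2aT}$. Any $t\ge T$ is the sum of $\lfloor t/T\rfloor$ equal steps of this kind, and $\lfloor t/T\rfloor\ge t/(2T)$. This proves the bound for $t\ge T$.

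Let $t<T$. For near pairs, (5) gives $\mathbb EU(x_t)\le2U(x_0)$, so (15) gives $\mathcal W_t\le\frac94\rho(z_0,\tilde z_0)$. For far pairs, (4) gives
$$\mathcal W_t\le\rho(z_0,\tilde z_0)+2\beta M\le\tfrac54\rho(z_0,\tilde z_0).$$
Since $aT\le1/8$ and $\frac94e^{1/8}<3$, the bound with factor $3$ follows. Finally, in case (K2) the matrix $G_\theta$ appears in none of the definitions of Section III-D. ∎
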